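# A dichotomy for convex ordered median optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when minimizing a linear cost plus a convex ordered median of nonnegative element values is as easy as minisum optimization. If every edge of the underlying 0/1 polytope joins two sets that are nested or differ by one swap, then polynomially many minisum problems suffice, whatever the number of distinct weights. This gives strongly polynomial algorithms for spanning trees and all other matroids. On every other class of set families closed under direct sums the problem is strongly NP-hard. Without the linear cost, and with nonnegative nonincreasing weights in the input, the problem is NP-hard on such a class unless the minimal feasible sets always form a matroid. It is also NP-hard to locate $p$ facilities on a weighted path under the convex ordered median criterion, when $p$ and the weights are part of the input. Finally, for matroid bases, no linear cost and arbitrary weights with $s$ sign changes, we give an $(n+1)^{3s+O(1)}$ algorithm and show that an exponent linear in $s$ is necessary in the independence oracle model.

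**Mathematics Subject Classification** 90C27 · 90C60 · 90B80 · 05B35

## 1 Introduction

The ordered median objective sorts the costs incurred by a solution and multiplies each one by a weight that depends on its position. It contains the sum, the bottleneck and the $k$-sum objective of Gupta and Punnen [11], and it is a standard model in location analysis, see Nickel and Puerto [16]. It is called convex when the weights are nonincreasing.

Punnen and Aneja [22] and Bertsimas and Sim [3] showed that a combinatorial $k$-sum problem on $n$ elements reduces to $O(n)$ minisum problems. Puerto, Rodríguez-Chía and Tamir [20] developed this reduction into a general method. They asked whether it extends to the ordered median, or at least to its convex version, so that polynomial solvability would always carry over from the minisum problem. For $k_0$ distinct weights they obtained a reduction to $O(n^{k_0})$ minisum problems.

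For an unbounded number of weights, the later general results that we know of are approximations. Building on Aouad and Segev [1] and Chakrabarty and Swamy [7], Chen et al. [8, Appendix C] record a polynomial time approximation scheme for nonnegative convex weights and no linear term. Exact methods for maximizing convex functions over matroids and related sets, see Onn [18] and Han et al. [12], assume that the objective has fixed rank. The hardness results of Kasperski and Zieliński [14] concern a different model, which sorts the total costs of a solution under several scenarios.

In this paper we answer the question of [20] for convex weights and 0/1 problems with nonnegative values. The answer depends only on the edges of the polytope of feasible solutions. When each edge is a swap or an inclusion, the function that [20] minimizes by enumeration is submodular, and the exponential dependence on $k_0$ disappears. A single edge of any other kind makes the problem strongly NP-hard on direct sums of copies of the polytope. We also find the corresponding boundary when there is no linear term. Table 1 lists the results.

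The concluding section of [20] raises a second question, about matroids and weights of both signs. The greedy algorithm handles weights of one sign, see Fernández et al. [9] and Turner et al. [26]. The latter paper also treats special cases with mixed signs, and [20] uses matroid intersection when the weights form a bounded number of constant runs. We show that the complexity is governed by the number of sign changes.

**Table 1** Summary of the results ($d\ge 0$; classes are closed under direct sums)

| Problem | Previously known | This paper |
|---|---|---|
| Convex, with linear term; all edges are swaps or inclusions | $O(n^{k_0})$ minisum problems [20] | Polynomially many minisum problems |
| The same on matroid bases | $O(n^{k_0})$ greedy runs [20] | Strongly polynomial |
| Convex, with linear term; any other class | $O(n^{k_0})$ minisum problems [20] | Strongly NP-hard |
| Convex, no linear term; any class whose minimal sets do not always form a matroid | Approximation scheme if minisum is polynomial [8] | NP-hard |
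| Convex discrete $p$-facility problem on a weighted path | Polynomial for the $k$-centrum [24] | NP-hard |
| Matroid bases, no linear term, $s$ sign changes | Special weights [9, 20, 26] | Exponent between $\lfloor s/2\rfloor$ and $3s+O(1)$ |

Section 2 gives two reformulations of the problem. Sections 3 and 4 prove the two halves of the main dichotomy, and Sect. 5 treats the problem without a linear term. Section 6 deals with arbitrary weights on matroids. Some remarks close the paper.

## 2 Two reformulations of the ordered median problem

Let $E$ be a set of $n$ elements and $X$ a nonempty family of subsets of $E$. Let $c\in\mathbb Q^E$, $d\in\mathbb Q_+^E$ and $\lambda\in\mathbb Q^n$. For $S\subseteq E$, write $d_{(1)}(S)\ge d_{(2)}(S)\ge\cdots$ for the sorted values $d_e$, $e\in S$. We study

$$
\min_{S\in X}\ c(S)+f(S),\qquad f(S)=\sum_{k=1}^{|S|}\lambda_k\,d_{(k)}(S). \tag{1}
$$

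The problem is *convex* if $\lambda_1\ge\dots\ge\lambda_n$. Negative weights are allowed. The *minisum problem* is to find $S\in X$ minimizing $p(S)=\sum_{e\in S}p_e$, for a vector $p\in\mathbb Q^E$ of arbitrary signs.

Let $P(X)$ be the convex hull of the incidence vectors $\chi_S$, $S\in X$. Two sets form an *inclusion* if one contains the other. They form a *swap* if each has exactly one element outside the other. We call $X$ an *SI family* if the two ends of every edge of $P(X)$ form a swap or an inclusion.

The *direct sum* of families on disjoint ground sets consists of all unions of one member from each. We write $X^h$ for the direct sum of $h$ copies of $X$. Finally, put

$$
\Lambda(k)=\lambda_1+\dots+\lambda_k,\qquad N_t(S)=|\{e\in S: d_e\ge t\}|,
$$

with $\Lambda(0)=0$. The bracket $[\,\cdot\,]$ equals 1 if its argument is true and 0 otherwise, and $z^+=\max\{z,0\}$. Both of the following lemmas are standard.

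**Lemma 2.1** *Let $T=\{t_0,\dots,t_q\}$, with $0=t_0<\dots<t_q$, contain all values of $d$, and let $w_i=t_i-t_{i-1}$. For every $\lambda$,*

$$
f(S)=\int_0^\infty\Lambda(N_t(S))\,dt=\sum_{i=1}^q w_i\,\Lambda(N_{t_i}(S)). \tag{2}
$$

*Proof* We have $d_{(k)}(S)=\int_0^\infty[k\le N_t(S)]\,dt$. Multiply by $\lambda_k$ and sum over $k$. □

The second reformulation is that of [20, Sect. 6.1], see also Ogryczak and Tamir [17]. Let $\mu_k=\lambda_k-\lambda_{k+1}$ for $k<n$. For $r\in T^{n-1}$ define

$$
p^r_e=c_e+\lambda_nd_e+\sum_{k<n}\mu_k(d_e-r_k)^+,\qquad 
Z(r)=\sum_{k<n}k\mu_kr_k+\min_{S\in X}p^r(S). \tag{3}
$$

**Lemma 2.2** *Suppose that Problem (1) is convex. If $r$ minimizes $Z$ over $T^{n-1}$ and $S$ minimizes $p^r$ over $X$, then $S$ solves (1).*

*Proof* Let $f_k(S)$ be the sum of the $k$ largest values in $S$, padded with zeros if necessary. Then $f=\lambda_nd(S)+\sum_{k<n}\mu_kf_k$. For $t\ge0$ we have $f_k(S)\le kt+\sum_{e\in S}(d_e-t)^+$, with equality when $t$ is the $k$-th largest value. Since $\mu_k\ge0$,

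$$
c(S)+f(S)=\min_{r\in T^{n-1}}\Big\{\sum_{k<n}k\mu_kr_k+p^r(S)\Big\}.
$$

The result follows by minimizing over $S$ and exchanging the two minima. □

## 3 The convex problem on SI families

Two sets $S,S'$ are *$d$-comparable* if $N_t(S)\ge N_t(S')$ for all $t>0$, or $N_t(S)\le N_t(S')$ for all $t>0$. An inclusion is $d$-comparable for every $d$. So is a swap $S'=S-e+e'$, in the direction given by the sign of $d_e-d_{e'}$.

**Theorem 3.1** *Suppose that the ends of every edge of $P(X)$ are $d$-comparable, as holds for all $d\ge0$ when $X$ is an SI family. Let $c$ be arbitrary and $\lambda$ nonincreasing.*

1. *The function $Z$ is submodular on $T^{n-1}$, that is, $Z(r\vee r')+Z(r\wedge r')\le Z(r)+Z(r')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.*
2. *Problem (1) can be solved with a number of minisum problems and arithmetic operations polynomial in $n$. It is solvable in (strongly) polynomial time whenever the minisum problem is.*

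The proof uses a relation between the edges of a polytope and its optimal value function. Relations of this kind are known in demand theory, see Baldwin and Klemperer [2]. For matroids they are part of the conjugacy theory in Murota [15]. We prove the form that we need.

**Lemma 3.1** *Let $P$ be a polytope and $g(p)=\min_{x\in P}px$. Let $u,v$ be vectors such that $(uz)(vz)\ge0$ for every edge direction $z$ of $P$. Then, for every $p$,*

$$
g(p+u+v)+g(p)\le g(p+u)+g(p+v).
$$

*Proof* We first claim that if a vertex $x$ minimizes a vector $p'$, then some vertex $y$ minimizing $p'+v$ satisfies $uy\le ux$.

Let $\theta$ be the largest number in $[0,1]$ such that the current vertex $x$ minimizes $p'+\theta v$. If $\theta=1$ we are done. Otherwise let $F$ be the face of minimizers of $p'+\theta v$. The vertex $x$ does not minimize $v$ over $F$, since it would then remain optimal for a slightly larger $\theta$. Hence $x$ has a neighbor $x'$ in $F$ with $vx'<vx$. The hypothesis gives $ux'\le ux$. Replace $x$ by $x'$ and repeat. Since $vx$ strictly decreases, the process ends, and the claim follows.

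The right derivative of $\sigma\mapsto g(p'+\sigma u)$ at $0$ is the least value of $ux$ among the minimizers of $p'$. Applying the claim to $p'=p+\sigma u$, we see that the continuous piecewise linear function

$$
\sigma\mapsto g(p+v+\sigma u)-g(p+\sigma u)
$$

has nonpositive right derivative everywhere. Compare its values at $0$ and $1$. □

*Proof of Theorem 3.1* On a product of finite chains it suffices to check submodularity for single steps in two different coordinates, see Topkis [25]. Let $k\ne l$, and let $r$ satisfy $r_k=t_i$ and $r_l=t_j$ with $i,j\ge1$. Put $E_i=\{e:d_e\ge t_i\}$.

Lowering $r_k$ to $t_{i-1}$ adds $u=\mu_kw_i\chi_{E_i}$ to $p^r$. Lowering $r_l$ to $t_{j-1}$ adds $v=\mu_lw_j\chi_{E_j}$, and lowering both adds $u+v$. For an edge direction $z=\chi_S-\chi_{S'}$, comparability gives

$$
(uz)(vz)=\mu_k\mu_lw_iw_j\,\big(N_{t_i}(S)-N_{t_i}(S')\big)\big(N_{t_j}(S)-N_{t_j}(S')\big)\ge0.
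$$

Lemma 3.1 is then the required inequality for the second term of $Z$ in (3). The first term is linear, so statement 1 holds.

For statement 2, let $T$ consist of $0$ and the values of $d$, so that $q\le n$. Encode $r$ by the set $\{(k,i):i\ge1,\ t_i\le r_k\}$. These sets are the ideals of an explicit partial order on at most $n^2$ elements, and $\vee,\wedge$ correspond to union and intersection. A submodular function on such a family, given by a value oracle, can be minimized in strongly polynomial time, see Schrijver [23, Chap. 49]. Each evaluation of $Z$ is one minisum problem, with costs of polynomial encoding length. Lemma 2.2 completes the proof. □

### 3.1 Applications on SI families

#### 3.1.1 Spanning trees and matroids

Every edge of a matroid base polytope is a swap, see Borovik et al. [5], and the greedy algorithm solves the minisum problem. Thus we have the following.

**Theorem 3.2** *The convex Problem (1) over the bases of a matroid given by an independence oracle is solvable in strongly polynomial time.*

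For $\lambda\ge0$, the objective is the maximum of $\sum_{e\in S}(c_e+\lambda_{\pi(e)}d_e)$ over all bijections $\pi:E\to\{1,\dots,n\}$. Theorem 3.2 therefore solves the robust spanning tree problem in which an adversary distributes a given list of relative deviations among the edges. The model of Bertsimas and Sim [3] is the case $\lambda\in\{0,1\}^n$. In the terminology of Büsing and D'Andreagiovanni [6], we allow any number of bands with proportional deviations.

Negative weights give measures of inequality. If the matroid has rank $\rho$, then

$$
\sum_{\{e,e'\}\subseteq B}|d_e-d_{e'}|=\sum_{k=1}^\rho(\rho+1-2k)\,d_{(k)}(B).
$$

Hence a spanning tree minimizing its cost plus a nonnegative multiple of the Gini mean difference of its $d$-values can be found in strongly polynomial time.

#### 3.1.2 Matchings with values on the vertices

**Proposition 3.1** *Consider a graph with arbitrary edge costs and nonnegative vertex values. A matching minimizing its cost plus a convex ordered median of the values of its covered vertices can be found in strongly polynomial time.*

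*Proof* Let each member of $X$ consist of a matching together with its covered vertices, and put $d=0$ on the edges. Then $P(X)$ is affinely isomorphic to the matching polytope. Adjacent matchings differ in one alternating path or cycle [23, Chap. 25], so their covered sets differ in at most two vertices. Such sets are nested or form a swap. Theorem 3.1 applies, with weighted matching as the minisum algorithm. □

*Remark 3.1* Delta-matroids are SI families, since adjacent feasible sets differ in at most two elements [5]. So are families closed under union and intersection, because $\chi_S+\chi_{S'}=\chi_{S\cap S'}+\chi_{S\cup S'}$. For the latter one can also minimize the submodular set function $c+f$ directly, as Puerto and Tamir [21] do for tree-shaped facilities. That argument does not apply to matroid bases, which are not closed under union and intersection.

## 4 The convex problem on all other families

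The smallest family that is not SI already destroys submodularity.

*Example 4.1* Let $X=\{\{\gamma\},\{\alpha,\beta\}\}$, the two paths between two vertices of a triangle. Take $(d_\gamma,d_\alpha,d_\beta)=(3,2,1)$, $(c_\gamma,c_\alpha,c_\beta)=(-1,0,0)$ and $\lambda=(2,1,0)$. Then $Z(3,1)+Z(2,0)=11$, whereas $Z(2,1)+Z(3,0)=10$.

We now show that every edge other than a swap or an inclusion leads to hardness. Note that for fixed $X$ the minisum problem on $X^h$ is trivial, as it separates over the copies. Our reductions start from the unweighted maximum cut problem, which is NP-hard by Garey et al. [10]. The graph will have vertices $1,\dots,\nu$, none of them isolated, and edges $1,\dots,m$, each with an arbitrary order on its ends.

**Theorem 4.1** *Fix a family $X$ that is not SI. Fix also, for every $n$, a strictly decreasing vector $\lambda\in\mathbb Q^n$, computable in time polynomial in $n$. With these weights, Problem (1) on $X^h$ is NP-hard when $h$, $c$ and $d\ge0$ are the input. For $\lambda_k=n-k+1$ it is strongly NP-hard.*

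*Proof* Take an edge of $P(X)$ that is neither a swap nor an inclusion. We can name its ends $S^+,S^-$ so that there are distinct $\alpha,\beta\in S^+\setminus S^-$ and some $\gamma\in S^-\setminus S^+$. Fix an integer vector $c^0$ whose minimizers over $X$ are exactly $S^+$ and $S^-$.

**The copies.** We use levels $0=t_0<\dots<t_{m+\nu}$, whose differences $w_i$ are chosen below, and write $N_i=N_{t_i}$. A copy of $X$ of *type* $(v,j,\sigma)$, where $v$ is a vertex, $0\le j\le m$ and $\sigma\in\{+,-\}$, has the values

$$
d_\beta=t_j,\qquad (d_\alpha,d_\gamma)=
\begin{cases}(t_{m+v},\,t_{m+v-1})&\text{if }\sigma=+,\\ (t_{m+v-1},\,t_{m+v})&\text{if }\sigma=-.\end{cases}
$$

Its other elements have value $0$. The copy is in *state* 1 if it uses $S^\sigma$, and in state 0 if it uses $S^{-\sigma}$. Passing from state 0 to state 1 changes $N_i$ by

$$
[i=m+v]+\sigma\,[i\le j]. \tag{4}
$$

For each edge $j=uv$ we take four copies, of types

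$$
(u,j,+),\quad(u,j-1,-),\quad(v,j,-),\quad(v,j-1,+).
$$

Thus $h=4m$. Let $n$ be the size of the resulting ground set, and let $K_i$ be the value of $N_i$ when all states are 0. These numbers do not depend on the $w_i$.

Call a solution *proper* if every copy is in state 0 or 1. By (4), $N_{m+v}-K_{m+v}$ is then the number of copies in state 1 among the $2\deg v$ copies with first index $v$. Call a proper solution *consistent* if, for each $v$, these copies have a common state $y_v$. For a consistent solution, (4) telescopes to

$$
N_j=K_j+y_u-y_v\qquad\text{for each edge } j=uv. \tag{5}
$$

**The levels.** Let $I_j=[K_j-1,K_j+1]$ for $j\le m$, and $I_{m+v}=[K_{m+v},K_{m+v}+2\deg v]$. The ends of these intervals are attained by solutions, so they lie in $[0,n]$. Let $L_i$ be the affine function that agrees with $\Lambda$ at both ends of $I_i$, and put $\psi_i=\Lambda-L_i$ on $\{0,\dots,n\}$. Since $\lambda$ is strictly decreasing, $\psi_i$ is positive at the integers inside $I_i$. Let $\varepsilon_i$ be the least of these positive values, and let $\|\psi_i\|=\max_k|\psi_i(k)|$.

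Set $w_j=1/\varepsilon_j$ for $j\le m$, and $U=\sum_{j\le m}w_j\|\psi_j\|$. Then $U\ge m$. Let $w_{m+v}$ be the least even integer not smaller than $(2U+1)/\varepsilon_{m+v}$.

**The costs.** Each $N_i(S)$ is linear in $\chi_S$. We can therefore write $\sum_iw_iL_i(N_i(S))=C-c^1(S)$ for a constant $C$ and a vector $c^1$. By (2),

$$
c^1(S)+f(S)=C+\sum_iw_i\,\psi_i(N_i(S)). \tag{6}
$$

Obtain $c$ by adding $Hc^0$ to $c^1$ on every copy, where $H$ is the least integer larger than $2\sum_iw_i\|\psi_i\|$. Then every optimal solution is proper, and the added term is constant on proper solutions.

If a proper solution is inconsistent, some $N_{m+v}$ lies inside $I_{m+v}$. All terms of (6) with $i>m$ are nonnegative, so the sum in (6) is at least $(2U+1)-U>m$. If the solution is consistent, the terms with $i>m$ vanish. By (5), the term of an edge $j=uv$ is then 1 if $y_u=y_v$ and 0 otherwise. Hence the optimal solutions are the consistent ones for which $y$ is a maximum cut.

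All data are computable in polynomial time. For $\lambda_k=n-k+1$ and $I_i=[a,b]$ we have $\psi_i(k)=(k-a)(b-k)/2$, and the slope of $L_i$ is a multiple of $1/2$. Thus $w_j=2$ for $j\le m$, and $c$ and $d$ are integer vectors bounded by a polynomial in $m$. □

Say that a class of families is *closed under direct sums* if it contains the direct sums of its members and, for each member $X$, a description of $X^h$ can be computed in time polynomial in $h$. Theorems 3.1 and 4.1 give our main result.

**Theorem 4.2** *Let $\mathcal C$ be a class of families that is closed under direct sums and on which the minisum problem is polynomially solvable. If every member of $\mathcal C$ is an SI family, then the convex Problem (1) on $\mathcal C$ is polynomially solvable. Otherwise it is strongly NP-hard, already for $\lambda_k=n-k+1$.*

### 4.1 Applications to paths, assignments and arborescences

**Proposition 4.1** *Problem (1) with $\lambda_k=n-k+1$ is strongly NP-hard for $s$–$t$ paths in acyclic series-parallel digraphs, for bipartite perfect matchings, and for arborescences.*

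*Proof* For paths, compose copies of Example 4.1 in series. For perfect matchings, take disjoint 4-cycles. For arborescences rooted at $o$, take copies of the digraph with arcs $oa,ob,ab,ba$ and identify their roots. The polytope of one copy is a triangle, with an edge joining $\{oa,ab\}$ and $\{ob,ba\}$. In each case Theorem 4.1 applies. □

## 5 The convex problem without a linear term

The original $k$-sum model [11] and the ordered norm model [8] have $c=0$ and $\lambda\ge0$. Only the inclusionwise minimal members of $X$ matter in this case, and the boundary moves. The first statement below is known [9, 26]. The second shows that it covers all tractable cases, unless P = NP.

**Theorem 5.1** *Let $c=0$ and $\lambda\ge0$.*

1. *If the minimal members of $X$ are the bases of a matroid, then one minisum problem solves Problem (1).*
2. *For every other fixed family $X$, Problem (1) on $X^h$ is NP-hard when $h$, $d\ge0$ and a positive nonincreasing $\lambda$ are the input.*

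We use an auxiliary problem. In the *triple problem* we are given rational triples $(a_g,b_g,b'_g)$, $g=1,\dots,h$, with $a_g>b_g\ge0$ and $b'_g>0$, and weights $\lambda_1\ge\dots\ge\lambda_{2h}>0$. From each triple we select either $a_g$, or both $b_g$ and $b'_g$. The aim is to minimize the ordered median $f$ of the selected multiset.

**Lemma 5.1** *The triple problem is NP-hard.*

*Proof* We first express maximum cut as the maximization of a function $\Phi$, and then realize $-\Phi/4$, up to a constant, as an ordered median.

**The function $\Phi$.** Let $q=m+2\nu$ and $s_v=m+2v-1$. An *item* $g$ has a type $(s_g,j_g)$, with $0\le j_g<s_g\le q$, and a variable $\xi_g\in\{-1,1\}$. We create $M=2\nu+4m$ items:

- for each vertex $v$, a *link* of type $(s_v+1,s_v)$ and an item of type $(s_v,s_v-1)$;
- for each edge $j=uv$, items of types $(s_u,j-1)$, $(s_u+1,j)$, $(s_v,j)$ and $(s_v+1,j-1)$.

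Let $A=qM$. Put $w_j=1$ for $j\le m$ and $w_{s_v}=w_{s_v+1}=A^v$, and define

$$
\ell_i(\xi)=\sum_g\big([i=s_g]-[i\le j_g]\big)\xi_g,\qquad \Phi(\xi)=\sum_{i=1}^qw_i\,|\ell_i(\xi)|.
$$

The items *of $v$* are those with $s_g\in\{s_v,s_v+1\}$. They do not appear in $\ell_i$ for $i>s_v+1$. Call $v$ *consistent* if, for some $y_v\in\{-1,1\}$, we have $\xi_g=y_v$ whenever $s_g=s_v$ and $\xi_g=-y_v$ whenever $s_g=s_v+1$. In that case the two items created for the vertex $v$ cancel in every $\ell_i$ with $i<s_v$. Consequently the items of $v$ contribute zero to $\ell_i$ for $m<i<s_v$.

Suppose that all vertices larger than $v$ are consistent. Then

$$
\ell_{s_v+1}=\sum_{g:\,s_g=s_v+1}\xi_g,\qquad \ell_{s_v}=\sum_{g:\,s_g=s_v}\xi_g-\xi_{\text{link of }v}.
$$

These two expressions have $n_v=2\deg v+3$ terms in all. Hence $|\ell_{s_v}|+|\ell_{s_v+1}|$ equals $n_v$ if $v$ is consistent, and is at most $n_v-2$ otherwise. If $v$ is the largest inconsistent vertex, it follows that

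$$
\Phi\le\sum_{v'\ge v}A^{v'}n_{v'}-2A^v+qMA^{v-1}<\sum_{v'=1}^{\nu}A^{v'}n_{v'}.
$$

If all vertices are consistent, then $\ell_j=y_u-y_v$ for each edge $j=uv$. So $\Phi$ equals $\sum_vA^vn_v$ plus twice the size of the cut defined by $y$. The maximizers of $\Phi$ therefore give maximum cuts.

**The triples.** Put $l_1=(q+1)A^\nu$ and $l_{i+1}=2l_i+w_i$. Divide $(0,l_{q+1}]$ into the consecutive intervals $V_0,W_1,V_1,\dots,W_q,V_q$, where

$$
V_0=(0,l_1],\qquad W_i=(l_i,l_i+w_i],\qquad V_i=(l_i+w_i,l_{i+1}].
$$

Let $\varphi$ be the continuous function with $\varphi(0)=0$, slope $i+\frac12$ on $W_i$ and slope $i+1$ on $V_i$. An item of type $(s,j)$ receives the triple defined by

$$
b=l_s,\qquad b'=l_{j+1},\qquad\varphi(a)=\varphi(b)+\varphi(b'). \tag{7}
$$

We have $(s+\frac12)w_s<l_1\le\varphi(b')\le s\,l_s$, and $V_s$ has length $l_s$. Thus $a$ exists and lies in $V_s$. Let $\xi_g=1$ mean that $a$ is selected. In addition, for the right end $z$ of each of the $2q+1$ intervals, add $2M$ triples $(z,0,z)$. Each of these supplies the single positive value $z$ under either choice.

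Let $N_t$ count the selected values that are at least $t$. On the $k$-th interval from the right, $2Mk\le N_t\le 2M(k+1)$. On $W_i$, an item contributes $[i\le s]$ if $\xi_g=1$, and $[i<s]+[i\le j]$ otherwise. Hence

$$
N_t=K_i+\tfrac12\ell_i(\xi)\qquad(t\in W_i),
$$

where $K_i$ is the average of $N_t$ over all $\xi$. The bounds above give $N_t\le K_i$ to the right of $W_i$, and $N_t\ge K_i$ to its left.

**The weights.** Define $\lambda$ by

$$
\Lambda(k)=k+\sum_{i=1}^q\min\{k,K_i\}.
$$

This function is increasing and concave, so $\lambda$ is positive and nonincreasing. Up to terms independent of $\xi$, the value $\Lambda(N_t)$ equals $(i+1)N_t$ on $V_i$. Using $\min\{k,K\}=(k+K-|k-K|)/2$, it equals $(i+\frac12)N_t-\frac14|\ell_i(\xi)|$ on $W_i$. By (2),

$$
f=\text{const}+\int_0^{l_{q+1}}\varphi'(t)N_t\,dt-\tfrac14\Phi(\xi).
$$

The integral is the sum of $\varphi$ over the selected values, which by (7) does not depend on the choices. Thus minimizing $f$ is the same as maximizing $\Phi$. All numbers have polynomial encoding length. □

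*Proof of Theorem 5.1* For statement 1, give the elements the costs $1,\dots,n$ in nondecreasing order of $d$. The minisum solution is the greedy base, which minimizes all the counts $N_t$ simultaneously. Since $\Lambda$ is nondecreasing, it is optimal by (2).

For statement 2, let $\mathcal I$ consist of the sets that are disjoint from some member of $X$. Its maximal sets are the complements of the minimal members of $X$. By matroid duality, $\mathcal I$ is not a matroid. A nonempty family closed under taking subsets is a matroid as soon as the augmentation axiom holds for all pairs $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$, see [23, Chap. 39]. So there are a set $D$ and distinct $\alpha,\beta,\gamma\notin D$ with

$$
D+\gamma,\ D+\alpha+\beta\in\mathcal I,\qquad D+\gamma+\alpha,\ D+\gamma+\beta\notin\mathcal I.
$$

Consider the members of $X$ that avoid $D$. Each of them contains $\gamma$ or contains both $\alpha$ and $\beta$. One of them meets $\{\alpha,\beta,\gamma\}$ exactly in $\{\gamma\}$, and another meets it exactly in $\{\alpha,\beta\}$.

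Given $h$ triples, put $(d_\gamma,d_\alpha,d_\beta)=(a_g,b_g,b'_g)$ in the $g$-th copy of $X$. Give the elements of $D$ the value $1+\sum_g(a_g+b_g+b'_g)$, and all remaining elements the value $0$. Extend $\lambda$ by repeating its last entry. A solution that meets a copy of $D$ is worse than every solution that does not. Since $f$ is monotone under inclusion, the optimal value equals that of the triple problem. □

In particular, the three problems of Proposition 4.1 are NP-hard with $c=0$ when $\lambda$ is part of the input.

### 5.1 The discrete $p$-facility ordered median problem on a path

In this problem we choose $p$ vertices of a path with edge lengths and vertex weights. We minimize the ordered median of the weighted distances from the vertices to their nearest chosen vertex. The $k$-centrum case is polynomial even on trees, see Tamir [24] and [20]. For general weights and facilities allowed along the edges, Puerto and Rodríguez-Chía [19] showed that no finite dominating set of polynomial size exists, even on paths.

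**Theorem 5.2** *The discrete $p$-facility ordered median problem on a weighted path is NP-hard when $p$ and a nonnegative nonincreasing $\lambda$ are part of the input.*

*Proof* For each of $h$ triples $(a,b,b')$, create a group of four consecutive vertices with weights $b',\,W,\,W,\,a-b$. The three edges of the group have lengths $1/b'$, $1$ and $(b+1)/(a-b)$. Join consecutive groups by edges of length $L$, larger than every group diameter. Take $p=h$. The weight vector consists of $h$ copies of $\lambda_1$, then $\lambda_1,\dots,\lambda_{2h}$, then $h$ zeros.

Call a solution proper if it uses one of the two inner vertices of every group. The weighted distances in a group are then $\{W,0,a+1,1\}$ or $\{W,0,b+1,b'+1\}$. If $W$ exceeds all the other values listed, a proper solution costs

$$
h\lambda_1W+f+\sum_{k\le2h}\lambda_k,
$$

where $f$ is the value of the corresponding selection from the triples. Let $U=\lambda_1\sum_g(a_g+b_g+b'_g+2)$, which bounds the sum of the last two terms. Let $\delta$ be the least edge length in any group.

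Choose $W$ so that also $\lambda_1W\delta>U$, and $L$ so that also $L\ge h+\delta$. If some group has no facility, the cost is at least $\lambda_1WL$. Otherwise each group has exactly one facility and a weighted distance of at least $W$. If some facility is at an outer vertex, its group has a weighted distance of at least $W(1+\delta)$. So every improper solution costs at least $\lambda_1W(h+\delta)>h\lambda_1W+U$. Optimal solutions are therefore proper, and Lemma 5.1 applies. □

## 6 Extension to arbitrary weights on matroids

In this section $c=0$, and $X$ is the family of bases of a matroid of rank $\rho$, given by an independence oracle. The vector $\lambda\in\mathbb Q^\rho$ is arbitrary. Let $s$ be its number of sign changes after the zeros are deleted.

### 6.1 An algorithm for few sign changes

**Theorem 6.1** *An optimal base can be found with $(n+1)^{3s+O(1)}$ arithmetic operations and independence tests. For fixed $s$ the algorithm is strongly polynomial.*

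*Proof* Number the elements in nonincreasing order of $d$. Split the positions $1,\dots,\rho$ into consecutive blocks $J_0,\dots,J_s$, so that $\lambda\ge0$ or $\lambda\le0$ on each block. As in [20, Sect. 7], we enumerate separators, that is, all partitions of $E$ into consecutive intervals $E_0,\dots,E_s$. Call a base $B$ *balanced* if $|B\cap E_i|=|J_i|$ for all $i$. For one of these at most $(n+1)^s$ partitions, some optimal base $B^*$ is balanced. Fix that partition.

Make each $E_i$ a chain. Use the reverse of the numbering if $\lambda\ge0$ on $J_i$, and the numbering itself otherwise. Let $\lambda_{i,1},\lambda_{i,2},\dots$ be the weights of $J_i$ read in the same direction. If $B$ is balanced and $e_{i,k}$ is its $k$-th element in the chain $E_i$, then

$$
f(B)=\sum_{i,k}\lambda_{i,k}\,d_{e_{i,k}}. \tag{8}
$$

No term increases when its element moves earlier in its chain. Let $\mathcal A$ be the collection of all prefixes of the chains. It follows that a balanced base $B$ is optimal if $|B\cap A|\ge|B^*\cap A|$ for all $A\in\mathcal A$.

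A *shuffle* is a linear order of $E$ that extends all the chains. We claim that some balanced optimal base is the greedy base of a shuffle. Consider the linear program

$$
\begin{aligned}
\max\quad&\sum_{A\in\mathcal A}x(A)\\
\text{s.t.}\quad&x(E_i)=|J_i|,&&i=0,\dots,s,\\
&x(A)\ge|B^*\cap A|,&&A\in\mathcal A,\\
&x\in P(X).
\end{aligned}
$$

In the presence of the equations, the inequalities are upper bounds on the suffixes of the chains. Together with $0\le x\le1$, the first two groups of constraints thus describe the base polytope of a laminar matroid. By Edmonds' theorem, the intersection of two matroid base polytopes is integral [23, Chap. 41]. The program is feasible, so it has an optimal solution $\chi_B$, and $B$ is a balanced optimal base.

By linear programming duality there are multipliers $\theta_i\in\mathbb R$ and $\pi_A\ge0$ such that $B$ has maximum weight among all bases for

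$$
\omega_e=\theta_i+\sum_{A\in\mathcal A:\,e\in A}(1+\pi_A),\qquad e\in E_i.
$$

Hence $B$ is the greedy base for the order of nonincreasing $\omega$, with ties broken in favor of $B$. Since $\omega$ strictly decreases along each chain, this order is a shuffle. The claim follows.

It remains to optimize over shuffles. Form an acyclic digraph whose nodes are the tuples $(A_0,\dots,A_s;k_0,\dots,k_s)$, where $A_i$ is a prefix of $E_i$ and $0\le k_i\le|J_i|$. An arc appends to some $A_i$ the next element $e$ of its chain. If this raises the rank of $A_0\cup\dots\cup A_s$, the arc requires $k_i<|J_i|$, costs $\lambda_{i,k_i+1}d_e$ and increases $k_i$ by one. Otherwise it costs nothing and leaves the counters unchanged.

The paths from $(\emptyset,\dots,\emptyset;0,\dots,0)$ to $(E_0,\dots,E_s;|J_0|,\dots,|J_s|)$ are exactly the shuffles whose greedy base is balanced. By (8), the cost of a path is the value of that base. There are at most $(n+1)^{2s+2}$ nodes, each with at most $s+1$ outgoing arcs. We compute a shortest path for each partition and return the best base found. □

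### 6.2 A lower bound for every weight vector

The next proof hides one optimal base among many candidates, as in the oracle bounds of Jensen and Korte [13]. The additional task is to create the candidates for an arbitrary prescribed $\lambda$.

**Theorem 6.2** *Let $\lambda\in\mathbb Q^\rho$ have $s$ sign changes, and let $L\ge2$ be an integer. Every deterministic algorithm that finds an optimal base for these weights needs at least $L^{\lfloor s/2\rfloor}-1$ independence tests on some instance of rank $\rho$ with at most $\rho L$ elements.*

*Proof* Let $a_1<b_1<\dots<a_\tau<b_\tau$ list all pairs with $\lambda_{a_i}>0>\lambda_{b_i}$ and only zeros between them. Then $\tau\ge\lfloor s/2\rfloor$, and we may assume $\tau\ge1$. Put $q_i=b_i-a_i+1$.

For each $i$, create a block $E_i$ consisting of $L$ *clusters* of $q_i$ elements. For each position outside the intervals $[a_i,b_i]$, create one *fixed* element. For a set $B$, let $\epsilon_i(B)=\sum_{j\le i}(|B\cap E_j|-q_j)$. Let $\mathcal B$ consist of the sets that contain all fixed elements and satisfy $\epsilon_\tau=0$ and $|\epsilon_i|\le1$ for $i<\tau$. These are the bases of a lattice path matroid, see Bonin et al. [4], with the fixed elements added as coloops.

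**Values within a block.** Write $\alpha=\lambda_{a_i}$ and $\beta=-\lambda_{b_i}$, and take $R>\max\{\alpha/\beta,\beta/\alpha\}^2$. The elements of cluster $l$ receive the values $\alpha R^l$ and $\beta R^l$ if $\alpha\le\beta$, and the negatives of these values otherwise. Both values are used.

For a subset of $E_i$ with $q_i$ elements, consider $\alpha\cdot(\text{largest value})-\beta\cdot(\text{smallest value})$. This quantity is zero on every cluster. Any other subset meets two clusters $l<l'$. The quantity is then at least $\alpha^2R^{l'}-\beta^2R^l>0$ if $\alpha\le\beta$, and at least $\beta^2R^{l'}-\alpha^2R^l>0$ otherwise. So its minimizers are exactly the clusters. This remains true after translation and positive scaling.

**Values between blocks.** Scale each block into a unit interval. Place the blocks and fixed elements on the positive axis, from top to bottom in the order of their positions, with unit gaps between them. For each $i<\tau$, let $k'$ be the last position in $[b_i,a_{i+1}]$ with a negative weight, and $k''$ the first with a positive weight. Lengthen the gap after position $k'$ by $H$, and then the gap after position $k''-1$ by $H$.

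A base has $k'+\epsilon_i$ and $k''-1+\epsilon_i$ elements above these two gaps. By (2), the added length contributes

$$
H\big(\Lambda(k'+\epsilon_i)+\Lambda(k''-1+\epsilon_i)\big)
$$

to its value. Compared with $\epsilon_i=0$, this increases by $H(\lambda_{k'+1}+\lambda_{k''})>0$ if $\epsilon_i=1$, and by $-H(\lambda_{k'}+\lambda_{k''-1})>0$ if $\epsilon_i=-1$. The rest of the value does not depend on $H$.

For large $H$, every optimal base therefore has all $\epsilon_i=0$, and its elements in $E_i$ occupy the positions $a_i,\dots,b_i$. Hence the optimal members of $\mathcal B$ form the family $\mathcal F$ of the $L^\tau$ bases that take one whole cluster from each block.

**Hiding a base.** If $F\in\mathcal F$, then replacing a nonfixed element of $F$ by any element outside $F$ gives a member of $\mathcal B\setminus\mathcal F$. Indeed, each $\epsilon_i$ changes by at most one, and every cluster has at least two elements.

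It follows that deleting any subfamily of $\mathcal F$ from $\mathcal B$ leaves the bases of a matroid. To see this, let $B,B'$ remain, let $x\in B\setminus B'$, and choose $y\in B'\setminus B$ with $B-x+y\in\mathcal B$. If this set is a deleted base $F$, then $F\ne B'$, so there is another $y'\in B'\setminus B$. The base $B-x+y'=F-y+y'$ remains, and the exchange axiom holds.

Let $\mathcal M$ be the matroid obtained by deleting all of $\mathcal F$. Let $\mathcal M_F$ be obtained by deleting all of $\mathcal F$ except $F$, so that $F$ is its unique optimal base. A set that is independent in $\mathcal M_F$ but not in $\mathcal M$ has exactly the same nonfixed elements as $F$. Thus each test distinguishes at most one $\mathcal M_F$ from $\mathcal M$. After fewer than $L^\tau-1$ tests answered according to $\mathcal M$, two matroids $\mathcal M_F$ with different optimal bases are still possible. □

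*Remark 6.1* The vector $\lambda=(1,-1,1,-1,\dots)$ has only two distinct values, yet it requires exponentially many tests. The condition of a constant number of coefficient values in [20, Sect. 7] should therefore be read as a constant number of constant runs.

## 7 Concluding remarks

For 0/1 problems with nonnegative values, and classes closed under direct sums, the program proposed in [20] succeeds for convex weights exactly on SI families, unless P = NP. On those families the reformulation of [20] needs no change. It is enough to replace the enumeration of thresholds by submodular minimization.

Several points remain open. We have not tried to optimize the polynomial in Theorem 3.1, and a direct algorithm for spanning trees would be useful. The reduction in Lemma 5.1 uses exponentially large numbers, so Theorems 5.1 and 5.2 do not exclude pseudopolynomial algorithms. The exponents in Theorems 6.1 and 6.2 differ by a constant factor, and those theorems assume that there is no linear term. Finally, our results do not address the question in [20] of a strongly polynomial algorithm for the continuous convex problem.
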